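# Sharp population size and rollout complexity of mean-based learning algorithms for exploratory linear quadratic mean-field control with multiplicative noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how large a simulated population must be in order to learn an $\varepsilon$-optimal policy for a discounted linear quadratic (LQ) mean-field control (MFC) problem in continuous time, with additive and multiplicative noise. We consider *mean-based* algorithms. These observe only simulated costs, and remain valid when the costs are replaced by their expectations, or by their conditional expectations given the common noise. Let $L$ bound the drift and the intensity of the multiplicative noise, and let $\ell=\log(1/\varepsilon)$. Consider well-conditioned models of dimension up to $\varepsilon^{-2}$, with $1\le L\le1/\varepsilon$ and a given initial policy of bounded suboptimality. We prove that the smallest sufficient population has order
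$$\sqrt{L\ell}+\frac{\ell}{\log(e+\ell/L)},$$
and that the smallest sufficient number of Euler steps per rollout has order $L\ell$. For large $L$, with time steps at most $1/L$ and gains at most a small multiple of $L$, the optimal number of rollouts is $\varepsilon^{-\Theta(L)}$. The key construction is a pair of models with different optimal policies whose second moments agree exactly, under every linear Gaussian policy, for any prescribed finite set of population sizes. One policy gradient algorithm attains all three rates.

**Key words:** Mean-field control; reinforcement learning; linear-quadratic; multiplicative noise; lower bounds; Richardson extrapolation; sample complexity.

## 1 Introduction

Reinforcement learning for MFC seeks a policy for an infinite population by simulating a finite one. Each rollout involves $N$ agents over $n$ time steps. Both numbers, together with the number of rollouts, determine the price of learning.

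Frikha, Pham and Song [6] give an error analysis of a policy gradient (PG) method for the exploratory LQ problem with common noise. They bound separately the errors due to the perturbation of the policy, the horizon, the time step, the population and the sampling. Their Theorem 4.1 reaches accuracy $\varepsilon$ with $N$, $n$ and the number of rollouts polynomial in $1/\varepsilon$. That theorem concerns additive noise. Their Appendix A solves the control problem when the volatilities also depend on the state and on its conditional mean, but gives no learning guarantee for it.

We determine how far such an analysis can be improved once this multiplicative noise is allowed. The question changes in nature there. With additive noise the expected simulated cost is affine in $1/N$, so two population sizes determine its limit. With multiplicative noise we show that no finite set of sizes does.

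**Our main contributions.** All results concern the well-conditioned models of Assumption 2.1. We write $\ell_\varepsilon=\log(1/\varepsilon)$.

- For any integers $\nu_1,\dots,\nu_k\ge1$ we construct two models of dimension $2k+3$ whose expected simulated costs coincide whenever $N\in\{\nu_1,\dots,\nu_k\}$ or $n\le k$. Every linear Gaussian policy loses more than $\frac1{800}\prod_i(1+\nu_i/L)^{-2}$ in one of them (Theorem 3.1). In particular, a method that relies on the expected cost at one fixed population size needs $N\gtrsim\varepsilon^{-1/2}$, already in dimension five.
- With costs averaged over the idiosyncratic noise, $\varepsilon^{-cL}$ rollouts are necessary, even for an infinite population (Theorem 3.2). This holds for large $L$, time steps at most $1/L$ and gains at most $10^{-4}L$. In this setting no guarantee can be jointly polynomial in $L$, the dimension and $1/\varepsilon$.
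- A PG algorithm that extrapolates in the population size and in the time step matches these bounds (Theorem 4.1 and Corollary 4.1). For fixed $L$, and models of dimension up to $2L\ell_\varepsilon$, the optimal population size for mean-based algorithms is $(\frac12+o(1))\,\ell_\varepsilon/\log\ell_\varepsilon$.

The lower bounds constrain any analysis that, like [6], controls the bias of the simulator and then applies a moment or concentration bound. They do not cover methods that regress on individual trajectories or that exploit the idiosyncratic fluctuations of the cost. They also require multiplicative noise, whereas the upper bound includes the additive case.

**Related works.** Convergence of PG for LQ MFC with additive noise was proved in [3] in discrete time and in [13, 6] in continuous time; see also the monograph [2]. It is noted in [3] that the finite and infinite populations then have the same optimal gains. Policy iteration for continuous-time LQ MFC is studied in [9].

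For a single agent, the gradient domination argument of [5], which we also use, was extended to multiplicative noise in [7, 14]. The polynomial sample bound of [7] is in discrete time and restricts the support of the noise, so it does not conflict with Theorem 3.2.

Extrapolation of fixed order is due to [12] for the time step and to [4] for the number of particles. Orders that grow with the accuracy appear in [8]. Our construction treats the idiosyncratic noise as a coin of bias $1/N$, in the spirit of the coin-tossing automata of [10]. The expression that we obtain for the population size also gives the degree needed to approximate $e^{-x}$ on $[0,L]$ [1]; that result is not used here. We know of no earlier lower bound on the population size for LQ MFC that grows with the accuracy.

**Outline.** Section 2 describes the model and the simulators. Section 3 contains the lower bounds and Section 4 the matching algorithm. Section 5 evaluates the construction on examples. The remaining proofs are in the Appendix.

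**Notations.**

- We set $A:A'=\mathrm{tr}(A^\top A')$. The operator, Frobenius and trace norms are $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_1$.
- A pair of matrices is identified with a block-diagonal matrix. The matrices $R$ and $D$ act on each block.
- A linear map is *positive* if it preserves positive semidefiniteness. Its adjoint is marked by a star.
- The constants $c,C>0$ may change from line to line. They are absolute in Section 3 and Appendix B, and depend only on the parameter $b$ of Assumption 2.1 elsewhere. The constant $\varepsilon_0>0$ is small and absolute.

## 2 Problem formulation

### 2.1 Setup and preliminaries

The state $X_t$ lies in $\mathbb R^d$ and the action in $\mathbb R^m$, with $m\le d$. Let $\mathbb E_0$ be the conditional expectation given the common noise, and put $Z_t=\mathbb E_0[X_t]$ and $Y_t=X_t-Z_t$. Under a randomized control $\pi$,
$$
\begin{aligned}
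dX_t={}&\Big(BY_t+\hat BZ_t+D\!\int\! a\,\pi_t(da)\Big)dt+\gamma\,dW_t+\gamma_0\,dW^0_t\\
&+\sum_i(F_iY_t+\hat F_iZ_t)\,d\tilde W^i_t+\sum_i(G_iY_t+\hat G_iZ_t)\,d\tilde W^{0,i}_t .
\end{aligned}\tag{2.1}
$$
The sums are finite. The Brownian motions are independent of each other and of $X_0$, and $\tilde W^i,\tilde W^{0,i}$ are scalar. The common noise consists of $W^0$ and the $\tilde W^{0,i}$. This is the model of [6, Appendix A], with separate Brownian motions driving the additive and multiplicative terms.

If $\pi_t$ has density $p_t$, the cost is
$$\mathbb E\int_0^\infty e^{-\beta t}\Big(Y_t^\top QY_t+Z_t^\top\hat QZ_t+\int\big(a^\top Ra+\lambda\log p_t(a)\big)\pi_t(da)\Big)dt,$$
where $\beta,\lambda>0$ and $Q,\hat Q,R\succ0$. As in [6], we optimize over the linear Gaussian policies $\pi^\Theta(\cdot|y,z)$, $\Theta=(\theta,\zeta)$, with mean $\theta y+\zeta z$ and covariance $\frac\lambda2R^{-1}$. Define
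$$\mathbf A_\Theta=(A_\theta,\hat A_\zeta)=(B+D\theta,\hat B+D\zeta),\qquad \mathbf Q_\Theta=(Q+\theta^\top R\theta,\ \hat Q+\zeta^\top R\zeta),$$
$$\mathbf M=(M,\hat M)=\big(\mathrm{Var}(X_0)+\beta^{-1}\gamma\gamma^\top,\ \mathbb E[X_0]\mathbb E[X_0]^\top+\beta^{-1}\gamma_0\gamma_0^\top\big).$$
We assume $\mathbf M\succ0$. For a pair $\mathbf S=(S,\hat S)$ of symmetric matrices, let
$$\Gamma(\mathbf S)=\sum_i\big(F_iSF_i^\top+\hat F_i\hat S\hat F_i^\top\big),$$
$$\mathcal A_\Theta\mathbf S=\mathbf A_\Theta\mathbf S+\mathbf S\mathbf A_\Theta^\top+\sum_i\big(G_iSG_i^\top,\hat G_i\hat S\hat G_i^\top\big)+\big(\Gamma(\mathbf S),0\big).$$
The semigroup $e^{t\mathcal A_\Theta}$ is positive, because $\mathcal A_\Theta$ is a Lyapunov operator plus a positive map.

By Itô's formula, $\mathbf S_t=(\mathbb E[Y_tY_t^\top],\mathbb E[Z_tZ_t^\top])$ solves $\dot{\mathbf S}=\mathcal A_\Theta\mathbf S+(\gamma\gamma^\top,\gamma_0\gamma_0^\top)$. The cost of $\pi^\Theta$ is therefore $J(\Theta)+\upsilon/\beta$, where $\upsilon=\frac\lambda2\log\frac{\det R}{(\pi\lambda)^m}$ is a known constant and
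$$J(\Theta)=\int_0^\infty e^{-\beta t}\,\mathbf Q_\Theta:\mathbf S_t\,dt=\int_0^\infty\mathbf Q_\Theta:e^{t(\mathcal A_\Theta-\beta)}\mathbf M\,dt .$$
By positivity, $J(\Theta)$ is finite exactly when $\mathcal A_\Theta-\beta$ is stable. We then call $\Theta$ *stabilizing*, and
$$J(\Theta)=\mathbf Q_\Theta:\mathbf\Sigma_\Theta=\mathbf P_\Theta:\mathbf M,\qquad \mathbf\Sigma_\Theta=(\beta-\mathcal A_\Theta)^{-1}\mathbf M,\quad \mathbf P_\Theta=(\beta-\mathcal A_\Theta^*)^{-1}\mathbf Q_\Theta .$$
The Riccati equations are
$$
\begin{aligned}
\beta K&=Q+KB+B^\top K+\textstyle\sum_iF_i^\top KF_i+\sum_iG_i^\top KG_i-KDR^{-1}D^\top K,\\
\beta\Lambda&=\hat Q+\Lambda\hat B+\hat B^\top\Lambda+\textstyle\sum_i\hat F_i^\top K\hat F_i+\sum_i\hat G_i^\top\Lambda\hat G_i-\Lambda DR^{-1}D^\top\Lambda .
\end{aligned}\tag{2.2}
$$

**Assumption 2.1.** Let $b\ge3$ and $L\ge1$. A model, given with an initial parameter $\Theta_{[0]}$, belongs to $\mathcal M(b,L)$ if (2.2) has a positive definite solution $(K,\Lambda)$ and the following conditions hold, with $\Theta^*=-R^{-1}D^\top(K,\Lambda)$.

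1. The number $\beta$ and the eigenvalues of $Q,\hat Q,R,M,\hat M,K,\Lambda$ lie in $[1/b,b]$.
2. We have $\lambda\le b$, $\|D\|\le b$, $\mathbb E|X_0|^4\le bd^2$ and $J(\Theta_{[0]})-J(\Theta^*)\le b$.
3. The matrices $B$, $\hat B$, $\sum F_i^\top F_i$, $\sum\hat F_i^\top\hat F_i$, $\sum G_i^\top G_i$ and $\sum\hat G_i^\top\hat G_i$ have norm at most $L$.

Any model with a positive definite Riccati solution, a finite fourth moment and a stabilizing $\Theta_{[0]}$ lies in some $\mathcal M(b,L)$.

**Proposition 2.1.** *If $(K,\Lambda)\succ0$ solves (2.2), then $\Theta^*$ is stabilizing. For every stabilizing $\Theta$ we have $\mathbf P_\Theta\succeq\mathbf P_{\Theta^*}=(K,\Lambda)$ and*
$$J(\Theta)-J(\Theta^*)=\mathbf\Sigma_\Theta:(\Theta-\Theta^*)^\top R(\Theta-\Theta^*).\tag{2.3}$$

*Proof.* See Appendix A.1. ∎

### 2.2 Population simulators and mean-based algorithms

A *query* is a quadruple $(\Theta,N,n,h)$, and its horizon is $nh$. The simulator runs the Euler scheme of (2.1) with step $h$ for $N$ agents $X^j_l$. It uses $Z_l=\frac1N\sum_jX_l^j$ and $Y^j_l=X^j_l-Z_l$, and it replaces the mean action by a sample $\alpha^j_l\sim\pi^\Theta(\cdot|Y^j_l,Z_l)$. The agents share the common noise. Their initial states, idiosyncratic noises and action noises are independent. With $p^\Theta$ the density of the policy, the output is
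$$\mathcal J(\Theta,N,n,h)=\frac hN\sum_{j=1}^N\sum_{l=0}^{n-1}e^{-\beta lh}\Big(Y_l^{j\top}QY^j_l+Z_l^\top\hat QZ_l+\alpha_l^{j\top}R\alpha^j_l+\lambda\log p^\Theta(\alpha^j_l|Y^j_l,Z_l)-\upsilon\Big).$$
For additive noise this is the simulator of [6], up to the known constant. We distinguish three versions:

- the *raw* simulator returns $\mathcal J$;
- the *conditional* simulator returns $\mathbb E_0[\mathcal J]$;
- the *exact* simulator returns $\mathbb E[\mathcal J]$.

For the last two we also allow $N=\infty$, meaning one representative agent with $Z_l=\mathbb E_0[X_l]$. The conditional simulator then returns the realized cost of an infinite population. Each call uses fresh noise.

**Definition 2.1.** An algorithm knows $d,m,Q,\hat Q,R,\beta,\lambda,b,L$ and $\Theta_{[0]}$. It makes adaptive, possibly randomized queries and returns a parameter $\Theta$. It is *$\varepsilon$-accurate* on a set of models, with a given simulator, if $J(\Theta)-J(\Theta^*)\le\varepsilon$ with probability at least $2/3$ in each of them. An $\varepsilon$-accurate algorithm is *mean-based* if it is $\varepsilon$-accurate with all three simulators.

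Conditioning preserves the mean and does not increase moments or sub-exponential norms. A guarantee derived from these quantities alone therefore holds for all three simulators.

**Proposition 2.2.** *Let $s=1/N$ and $\mathbf S_l=(S_l,\hat S_l)=\big(\mathbb E[\frac1N\sum_jY_l^jY_l^{j\top}],\mathbb E[Z_lZ_l^\top]\big)$. Then $\mathbb E[\mathcal J]=h\sum_{l<n}e^{-\beta lh}\mathbf Q_\Theta:\mathbf S_l$, and*
$$
\begin{aligned}
S_{l+1}&=(I+hA_\theta)S_l(I+hA_\theta)^\top+h\textstyle\sum_iG_iS_lG_i^\top+(1-s)h\Gamma_l,\\
\hat S_{l+1}&=(I+h\hat A_\zeta)\hat S_l(I+h\hat A_\zeta)^\top+h\textstyle\sum_i\hat G_i\hat S_l\hat G_i^\top+h\gamma_0\gamma_0^\top+sh\Gamma_l .
\end{aligned}\tag{2.4}
$$
*Here $\Gamma_l=\Gamma(\mathbf S_l)+\gamma\gamma^\top+\frac{\lambda h}2DR^{-1}D^\top$, $S_0=(1-s)\mathrm{Var}(X_0)$ and $\hat S_0=\mathbb E[X_0]\mathbb E[X_0]^\top+s\,\mathrm{Var}(X_0)$.*

*Proof.* See Appendix A.2. ∎

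**Remark 2.1.** If all $F_i$ and $\hat F_i$ vanish, (2.4) shows that $\mathbb E[\mathcal J]$ is affine in $1/N$. The sizes $N=1,2$ then determine all the others. Idiosyncratic multiplicative noise is thus indispensable for the population bound below.

## 3 Lower bounds

### 3.1 Population size and number of time steps

By (2.4), the idiosyncratic noise sends a fraction $1-s$ of its variance to $S$ and a fraction $s$ to $\hat S$. We use this split to pass a signal along two parallel lanes. At stage $i$, the part in $S$ keeps its lane and the part in $\hat S$ changes lane. The rates are chosen so that the two flows cancel exactly when $N=\nu_i$.

**Construction.** Fix $L\ge1$, integers $\nu_1,\dots,\nu_k\ge1$ and a sign $\sigma$. The $d=2k+3$ coordinates are labelled $0$ and $(i,\pm)$ for $1\le i\le k+1$. Take
$$m=1,\quad \beta=\lambda=R=1,\quad Q=\hat Q=I,\quad D=e_0,\quad \gamma=0,\quad\gamma_0=I,\quad G_i=\hat G_i=0,\quad\Theta_{[0]}=0,$$
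and let $X_0$ be standard Gaussian. Then $M=\hat M=I$. Let $B=\hat B=-\frac12\mathrm{diag}(r_x)$, where
$$r_0=1,\qquad r_{(i,\pm)}=L\ \ (i\le k),\qquad r_{(k+1,+)}=0,\qquad r_{(k+1,-)}=1 .$$

An *$F$-link* $x\to y$ of weight $w$ is a term of (2.1), with its own Brownian motion, for which $(F,\hat F)=(\sqrt w\,e_ye_x^\top,0)$. An *$\hat F$-link* has $(F,\hat F)=(0,\sqrt w\,e_ye_x^\top)$. Put $c_i=L/\nu_i$. Put $\sigma_i=+$ for $i<k$ and $\sigma_k=\sigma$. The model has one $F$-link $0\to(1,+)$ of weight $1$. For each $i\le k$ and $\tau=\pm$, it has four links leaving $(i,\tau)$:

| Type | Target | Weight |
|---|---|---|
| $F$ | $(i+1,\sigma_i\tau)$ | $c_i$ |
| $F$ | $(i,\tau)$ | $L-c_i$ |
| $\hat F$ | $(i+1,-\sigma_i\tau)$ | $L-c_i$ |
| $\hat F$ | $(i,\tau)$ | $c_i$ |

The models $\sigma=+$ and $\sigma=-$ differ only in the links that enter stage $k+1$.

**Theorem 3.1 (Indistinguishable models).** *Both models belong to $\mathcal M(3,L)$. Let $\Pi=\prod_{i=1}^k(1+\nu_i/L)^{-1}$.*

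*(i) If $N\in\{\nu_1,\dots,\nu_k\}$ or $n\le k$, then for every $\Theta$ and every $h>0$ the two models have the same moments $\mathbf S_0,\dots,\mathbf S_n$ and the same $\mathbb E[\mathcal J(\Theta,N,n,h)]$.*

*(ii) Every $\Theta$ satisfies $J(\Theta)-J(\Theta^*)>\Pi^2/800$ in at least one of the two models.*

*Proof. Step 1: the Riccati equations.* For diagonal $K$ and $\Lambda$, the system (2.2) reads
$$(1+r_x)K_x+1_{x=0}K_0^2=1+\sum_{F\text{-links }x\to y}wK_y,\qquad (1+r_x)\Lambda_x+1_{x=0}\Lambda_0^2=1+\sum_{\hat F\text{-links }x\to y}wK_y ,$$
where $w$ is the weight of the link. Hence $K_{(k+1,+)}=1$, $K_{(k+1,-)}=\frac12$, and
$$1-K_{(i,\tau)}=\frac{c_i}{1+c_i}\big(1-K_{(i+1,\sigma_i\tau)}\big),\qquad i\le k .$$
Since $c_i/(1+c_i)=(1+\nu_i/L)^{-1}$, the entry $K_{(1,+)}$ equals $1$ in model $+$ and $1-\Pi/2$ in model $-$. The equation at $0$ gives
$$K_0^+=\sqrt3-1,\qquad K_0^-=\sqrt{3-\Pi/2}-1,\qquad K_0^+-K_0^-\ge\frac{\Pi}{4\sqrt3}.\tag{3.1}$$
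All entries $K_x$ lie in $[\frac12,1]$. So do all $\Lambda_x$, except for $\Lambda_0=\sqrt2-1>\frac13$.

Dropping the quadratic terms gives the equation for $\mathbf P_{\Theta_{[0]}}$. No link enters $0$, so only the two entries at $0$ change, and they lie in $[\frac12,1]$. This positive definite solution is a Lyapunov function, so $\Theta_{[0]}$ is stabilizing, and $J(\Theta_{[0]})-J(\Theta^*)\le2$. The matrices $\sum F_i^\top F_i$ and $\sum\hat F_i^\top\hat F_i$ are diagonal, with the total outgoing weights as entries, so their norm is at most $L$. Finally $\mathbb E|X_0|^4=d^2+2d\le3d^2$. Both models thus lie in $\mathcal M(3,L)$.

*Step 2: proof of (i).* Work in model $+$, and write $S_l(x)$ for a diagonal entry. For $1\le i\le k$, let $u_{i,l}=S_l(i,+)-S_l(i,-)$. Define $\hat u_{i,l}$ from $\hat S_l$ and $g_{i,l}$ from $\Gamma_l$ in the same way. The feedback changes only row $0$ of $A_\theta$ and $\hat A_\zeta$. Therefore (2.4) gives
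$$u_{i,l+1}=(1-\tfrac{hL}2)^2u_{i,l}+(1-s)hg_{i,l},\qquad \hat u_{i,l+1}=(1-\tfrac{hL}2)^2\hat u_{i,l}+shg_{i,l},$$
with $u_{i,0}=\hat u_{i,0}=0$. It follows that $u_{i,l}=(1-s)v_{i,l}$ and $\hat u_{i,l}=sv_{i,l}$, where $v_{i,l}=u_{i,l}+\hat u_{i,l}$.

Set $f_{0,l}=S_l(0)$, and for $1\le i\le k$ set
$$f_{i,l}=c_iu_{i,l}-(L-c_i)\hat u_{i,l}=L\Big(\frac1{\nu_i}-\frac1N\Big)v_{i,l}.\tag{3.2}$$
The list of links gives $g_{i,l}=(L-c_i)u_{i,l}+c_i\hat u_{i,l}+f_{i-1,l}$. Hence there are scalars $q_i$ such that
$$v_{i,l+1}=q_iv_{i,l}+hf_{i-1,l},\qquad v_{i,0}=0 .$$
If $N=\nu_i$, then $f_{i,l}=0$ for all $l$ by (3.2), and successively $f_{i+1},\dots,f_k$ vanish identically. For every $N$, induction also gives $v_{i,l}=0$ for $l<i$. Under either hypothesis of (i), we thus have $f_{k,l}=0$ for all $l<n$.

The maps $\Gamma^\pm$ of the two models satisfy
$$\Gamma^+(\mathbf S_l)-\Gamma^-(\mathbf S_l)=f_{k,l}\big(e_{(k+1,+)}e_{(k+1,+)}^\top-e_{(k+1,-)}e_{(k+1,-)}^\top\big).\tag{3.3}$$
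So $\mathbf S_0,\dots,\mathbf S_n$ also solve the recursion (2.4) of model $-$. This proves (i).

*Step 3: proof of (ii).* We may assume that $\Theta$ is stabilizing in both models. Let $\theta_0=\theta e_0$ and $\mathbf e=(e_0e_0^\top,0)$. Since $A_\theta e_0=(\theta_0-\frac12)e_0$, we have $(1-\mathcal A_\Theta)\mathbf e\preceq(2-2\theta_0)\mathbf e$. Apply the positive map $(1-\mathcal A_\Theta)^{-1}$ and use $\mathbf e\preceq\mathbf M$. This gives $\theta_0<1$ and $\mathbf\Sigma_\Theta\succeq\mathbf e/(2-2\theta_0)$.

The optimal gain is $\theta^*=-K_0e_0^\top$. With $x=|\theta_0+K_0|$, identity (2.3) yields
$$J(\Theta)-J(\Theta^*)\ge\frac{x^2}{2-2\theta_0}\ge\frac{x^2}{4+2x}.$$
The last expression increases with $x$, and by (3.1) one of the models has $x\ge\Pi/(8\sqrt3)$. Since $192\,(4+\frac1{4\sqrt3})<800$, the claim follows. ∎

**Remark 3.1.** Part (i) is an identity in $\Theta$. Exact derivatives of the expected simulated cost, of any order, therefore do not separate the two models either. Nor do the exact second moments $\mathbf S_l$.

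For $y>0$, define
$$\Psi_L(y)=\sqrt{Ly}+\frac y{\log(e+y/L)} .$$

**Corollary 3.1.** *Let $L\ge1$ and $\varepsilon\le\varepsilon_0$. Consider an algorithm that is $\varepsilon$-accurate, with the exact simulator and any number of calls, on the models of $\mathcal M(3,L)$ of dimension at most $\bar d$.*

*(i) Suppose that its population sizes belong to a fixed set $\mathcal N$ of $k$ integers, and that $\bar d\ge2k+3$. Then $\prod_{N\in\mathcal N}(1+N/L)>(800\varepsilon)^{-1/2}$. In particular, $\max\mathcal N>L\big((800\varepsilon)^{-1/(2k)}-1\big)$.*

*(ii) If $\bar d\ge2L\ell_\varepsilon$, then on some model it makes, with positive probability, a query with both $N\ge c\,\Psi_L(\ell_\varepsilon)$ and $n\ge cL\ell_\varepsilon$.*

*(iii) If $\bar d\ge2L\ell_\varepsilon$ and $L$ is fixed, then any bound on its population sizes is at least $(\frac12-o(1))\,\ell_\varepsilon/\log\ell_\varepsilon$ as $\varepsilon\to0$.*

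*Proof.* See Appendix B.1. ∎

### 3.2 Number of rollouts

The signal that separates the two models needs time to cross the chain. A multiplicative common noise can make it vanish on typical paths during that time without changing its mean. The optimal policy then depends on paths that are rarely simulated. We consider queries satisfying
$$h\le1/L,\qquad\|\Theta\|\le10^{-4}L.\tag{3.4}$$
For $L$ large in terms of $b$, the second condition allows every $\Theta$ with $J(\Theta)-J(\Theta^*)\le b$, by Proposition 4.1 below.

**Theorem 3.2.** *Let $L\ge10^4$ and $\varepsilon\le\varepsilon_0$. There are two models in $\mathcal M(3,L)$, of dimension at most $2L\ell_\varepsilon$, with the following property. Let an algorithm be $\varepsilon$-accurate on both with the conditional simulator. Suppose that its queries satisfy (3.4) and have horizon at most $T\in(0,\infty]$, with any $N\le\infty$. Then its worst-case number of calls is at least*
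$$\varepsilon^{-cL\log(2+\ell_\varepsilon/T)} .$$

*Proof.* See Appendix B.2. ∎

Taking $T=\infty$ gives $\varepsilon^{-cL}$ calls. The theorem also shows that, under the same restrictions, a budget of $\varepsilon^{-O(L)}$ calls requires a horizon of order at least $\ell_\varepsilon$.

## 4 Model-free PG algorithm with extrapolation

### 4.1 Gradient domination condition

Fix a model in $\mathcal M(b,L)$, and let $\mathcal R=\{\Theta:J(\Theta)-J(\Theta^*)\le b\}$.

**Proposition 4.1.** *For every $\Theta\in\mathcal R$,*
$$b^{-1}I\preceq\mathbf P_\Theta\preceq CI,\qquad\|\Theta\|\le C\sqrt L,\qquad J(\Theta)-J(\Theta^*)\le CdL^2\,\|\nabla J(\Theta)\|_F^2 .$$

*Proof.* See Appendix C.1. ∎

### 4.2 The algorithm and its complexity

The algorithm uses a small constant $c_0$ and a large constant $C_0$, both depending only on $b$. Given $\varepsilon\in(0,1)$, set
$$\eta=\frac{\sqrt\varepsilon}{(C_0Ld)^3},\qquad T_0=\frac{\log(1/\eta)}{c_0},\qquad n=\lceil C_0L\log(1/\eta)\rceil,\qquad h_i=\frac{n+i}{2nL}\quad(1\le i\le n).$$
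Let $\mathcal N$ be a finite set of population sizes. Define
$$\omega_N=\prod_{N'\in\mathcal N\setminus\{N\}}\frac N{N-N'},\qquad a_i=\prod_{i'\ne i}\frac{h_{i'}}{h_{i'}-h_i},\qquad\vartheta_j=\int_0^{T_0}e^{-\beta t}\frac{t^j}{j!}\,dt,\qquad\Omega=\sum_{N\in\mathcal N}|\omega_N| .$$
The $\omega_N$ and the $a_i$ are the Lagrange weights for evaluation at $0$ from the nodes $1/N$ and $h_i$, respectively.

Let $\mathcal J$ now denote the output of whichever simulator is used, with $\mathcal J(\Theta,N,0,h)=0$. Differences of outputs estimate the running cost:
$$\mathrm{Run}_l(N,h)=h^{-1}e^{\beta lh}\big(\mathcal J(\Theta,N,l+1,h)-\mathcal J(\Theta,N,l,h)\big).$$
With $|\mathcal N|n^2$ calls we form
$$\hat J(\Theta)=\sum_{N\in\mathcal N}\omega_N\sum_{i=1}^na_i\sum_{j=0}^{n-1}\frac{\vartheta_j}{h_i^{\,j}}\sum_{l=0}^j(-1)^{j-l}\binom jl\mathrm{Run}_l(N,h_i).\tag{4.1}$$
The innermost sum is a finite difference in time. Its combination over $i$ removes the time discretization error exactly, leaving a Taylor coefficient of the continuous-time running cost.

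> **Algorithm 1: Extrapolated population-based PG**
>
> **Input:** $\Theta_{[0]}$, accuracy $\varepsilon$, failure probability $\delta$, set $\mathcal N$.
>
> Let $\rho=(C_0Ld)^{-1}$ and $k_{\max}=\lceil C_0^2L^3d^2\log(2b/\varepsilon)\rceil$. For $k=0,\dots,k_{\max}-1$:
>
> 1. If $\|\Theta_{[k]}\|>C_0\sqrt L$, stop.
> 2. For each of the $2md$ coordinate directions $U$, estimate $\mathbb E\hat J(\Theta_{[k]}\pm\eta U)$ by a median of means [11] of independent copies of (4.1). Use accuracy $\eta^2$ and failure probability $\delta/(4md\,k_{\max})$, with the variance bound of Lemma C.3.
> 3. Let the $U$-coordinate of $g$ be the difference of the two estimates divided by $2\eta$. Set $\Theta_{[k+1]}=\Theta_{[k]}-\rho g$.
>
> **Return** the last iterate.

**Theorem 4.1.** *Let $\varepsilon,\delta\in(0,1)$. Suppose that for some real $p$ with $1\le p<\min\mathcal N$,*
$$\prod_{N\in\mathcal N}\Big(\frac Np-1\Big)\ge\eta^{-\max(1,\,C_0L/p)}.\tag{4.2}$$
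*For every model of $\mathcal M(b,L)$ and each of the three simulators, Algorithm 1 returns $\Theta$ with $J(\Theta)-J(\Theta^*)\le\varepsilon$ with probability at least $1-\delta$. It makes at most*
$$|\mathcal N|\,\Omega^2\,\eta^{-CL}\log(2/\delta)$$
*calls. Each query has $N\in\mathcal N$, at most $CL\log(1/\eta)$ steps, $h\le1/L$ and $\|\Theta\|\le C\sqrt L$.*

*Proof.* See Appendices C.2 and C.3. ∎

**Corollary 4.1 (Sharp rates).** *Let $b\ge3$, $\varepsilon\le\varepsilon_0$, $1\le L\le1/\varepsilon$ and $2L\ell_\varepsilon\le\bar d\le\varepsilon^{-2}$. Consider mean-based algorithms that are $\varepsilon$-accurate on the models of $\mathcal M(b,L)$ of dimension at most $\bar d$. With implied constants depending only on $b$:*

*(i) The least possible bound on the population size has order $\Psi_L(\ell_\varepsilon)$.*

*(ii) The least possible bound on the number of steps per rollout has order $L\ell_\varepsilon$.*

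*(iii) If $L$ is large enough in terms of $b$ and queries must satisfy (3.4), the least possible number of calls is $\varepsilon^{-\Theta(L)}$.*

*Algorithm 1 attains these three rates simultaneously. If $b$ and $L$ are fixed and $\bar d=\varepsilon^{-o(1)}$, the bound in (i) equals $(\frac12+o(1))\,\ell_\varepsilon/\log\ell_\varepsilon$ as $\varepsilon\to0$.*

*Proof.* See Appendix C.4. ∎

**Remark 4.1.** Condition (4.2) also holds with $p=C_0L$ and $\mathcal N=\{N_1,2N_1,\dots,kN_1\}$, where $N_1=\lceil p(1+\eta^{-1/k})\rceil$. Fix $k$, $b$, $L$ and a dimension bound $\bar d\ge2k+3$. In view of Corollary 3.1(i), the best mean-based algorithm that uses a fixed set of $k$ population sizes has largest size of exact order $\varepsilon^{-1/(2k)}$.

## 5 Numerical example

The table evaluates the closed formulas of Theorem 3.1; no simulation is involved. In every row, the optimal gain of model $+$ is $\theta_0^*=1-\sqrt3\approx-0.732$.

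| $L$ | Sizes that cannot separate the models | $d$ | $\Pi$ | $\theta_0^*$ in model $-$ | Unavoidable loss |
|---|---|---|---|---|---|
| $1$ | $1,2,3$ | $9$ | $1/24$ | $\approx-0.726$ | $>2.1\cdot10^{-6}$ |
| $100$ | $100$ | $5$ | $1/2$ | $\approx-0.658$ | $>3.1\cdot10^{-4}$ |
| $10^4$ | $1,\dots,100$ | $203$ | $\approx0.605$ | $\approx-0.642$ | $>4.5\cdot10^{-4}$ |

In the last row the optimal gains differ by about 12%. Yet every population of at most 100 agents has the same expected cost in both models, for every $\Theta$, time step and horizon.

## Appendix A. Proofs of Propositions 2.1 and 2.2

### A.1 Proof of Proposition 2.1

The system (2.2) states that $(\beta-\mathcal A_{\Theta^*}^*)(K,\Lambda)=\mathbf Q_{\Theta^*}\succ0$. Hence $(K,\Lambda):e^{t(\mathcal A_{\Theta^*}-\beta)}\mathbf S$ decays exponentially for every $\mathbf S\succeq0$. So $\Theta^*$ is stabilizing and $\mathbf P_{\Theta^*}=(K,\Lambda)$.

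Let $\Theta,\Theta'$ be stabilizing, and put $\Delta=\Theta'-\Theta$ and $\mathbf E_\Theta=R\Theta+D^\top\mathbf P_\Theta$. Subtracting the equations for $\mathbf P_{\Theta'}$ and $\mathbf P_\Theta$ gives
$$(\beta-\mathcal A^*_{\Theta'})(\mathbf P_{\Theta'}-\mathbf P_\Theta)=\Delta^\top\mathbf E_\Theta+\mathbf E_\Theta^\top\Delta+\Delta^\top R\Delta .$$
Pairing with $\mathbf\Sigma_{\Theta'}$, we obtain
$$J(\Theta')-J(\Theta)=\mathbf\Sigma_{\Theta'}:\big(\Delta^\top\mathbf E_\Theta+\mathbf E_\Theta^\top\Delta+\Delta^\top R\Delta\big).\tag{A.1}$$
Now take $\Theta=\Theta^*$, for which $\mathbf E_{\Theta^*}=0$. Both claims follow, since $(\beta-\mathcal A^*_{\Theta'})^{-1}$ is positive. ∎

### A.2 Proof of Proposition 2.2

Let $\xi^j$ be the part of $X^j_{l+1}-X^j_l$ that comes from the idiosyncratic and action noises, and let $\bar\xi$ be its average over $j$. Given the past and the common noise, the $\xi^j$ are independent and centred. Since $\sum_jY^j_l=0$, the cross terms between $F_iY_l^j$ and $\hat F_iZ_l$ cancel on averaging. Thus $\frac1N\sum_j\mathbb E[\xi^j\xi^{j\top}]=h\Gamma_l$, and
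$$\mathbb E[\bar\xi\bar\xi^\top]=sh\Gamma_l,\qquad\frac1N\sum_j\mathbb E\big[(\xi^j-\bar\xi)(\xi^j-\bar\xi)^\top\big]=(1-s)h\Gamma_l .$$
Write the common increments as $\sqrt h\,w^0_l$ and $\sqrt h\,w_l^{0,i}$. The scheme reads
$$Y^j_{l+1}=\Big(I+hA_\theta+\sqrt h\sum_iw_l^{0,i}G_i\Big)Y_l^j+\xi^j-\bar\xi,$$
$$Z_{l+1}=\Big(I+h\hat A_\zeta+\sqrt h\sum_iw_l^{0,i}\hat G_i\Big)Z_l+\sqrt h\,\gamma_0w^0_l+\bar\xi .$$
Taking second moments gives (2.4). The initial values follow from the same computation applied to the $X_0^j$.

If an action has mean $\bar\alpha$, then $\alpha^\top R\alpha+\lambda\log p^\Theta(\alpha)-\upsilon=\bar\alpha^\top R\bar\alpha+2\bar\alpha^\top R(\alpha-\bar\alpha)$. The last term is centred. Using $\sum_jY_l^j=0$ once more gives the formula for $\mathbb E[\mathcal J]$. For $N=\infty$, replace averages over $j$ by $\mathbb E_0$. ∎

## Appendix B. Proofs of the lower bounds

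Put $\ell'=\frac12\log\frac1{800\varepsilon}$, and take $\varepsilon_0$ small enough that $\ell'\ge\ell_\varepsilon/4$. If $\log(1/\Pi)\le\ell'$, Theorem 3.1(ii) shows that no parameter is $\varepsilon$-optimal in both models. The two laws of the output of an $\varepsilon$-accurate algorithm are then at total variation distance at least $1/3$.

### B.1 Proof of Corollary 3.1

If almost surely every query falls under Theorem 3.1(i), the output has the same law in both models. This forces $\log(1/\Pi)>\ell'$. Taking the elements of $\mathcal N$ as the $\nu_i$ proves (i).

For (ii), let $N_0\ge0$ be the largest integer with $N_0\log(1+N_0/L)\le\ell'/2$, and let $n_0=\lfloor L\ell'/2\rfloor$. Take as $(\nu_i)$ the list $1,\dots,N_0$ followed by $n_0$ ones. Then $\log(1/\Pi)\le\ell'$. Since $\log(1+1/L)\ge1/(2L)$, we have $N_0\le L\ell'$, so the dimension is at most $3L\ell'+3\le2L\ell_\varepsilon$.

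With positive probability, some query must therefore have $N>N_0$ and $n>n_0$. It satisfies $n>L\ell_\varepsilon/8$ and $N\log(1+N/L)>\ell_\varepsilon/8$. The second inequality gives $N^2>L\ell_\varepsilon/8$. It also shows that either $N\ge\ell_\varepsilon$ or $N>\ell_\varepsilon/(8\log(1+\ell_\varepsilon/L))$. Hence $N\ge c\,\Psi_L(\ell_\varepsilon)$.

For (iii), repeat the argument with $n_0=0$ and with $\ell'$ in place of $\ell'/2$. The dimension is at most $4L\ell'+3\le2L\ell_\varepsilon$. Some query has $N\log(1+N/L)>\ell'=(\frac12-o(1))\ell_\varepsilon$, which gives the claim. ∎

### B.2 Proof of Theorem 3.2

*Step 1: the models.* Let $\mu=10^{-4}L\ge1$ and $k=\lfloor\mu\ell'\rfloor$, so that $k$ has order $L\ell_\varepsilon$. Start from the construction of Section 3.1, with $\mu$ in place of $L$ and all $\nu_i=1$. Delete the $\hat F$-links. Add one coordinate $\circ$, with $r_\circ=0$ and no links, so that $d=2k+4$. Keep $Q=\hat Q=\gamma_0=I$ and $X_0$ standard Gaussian.

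Let $I'$ be the orthogonal projection onto $\{x_\circ=0\}$. Add one common multiplicative noise, and set
$$G=\sqrt{L/2}\;I,\qquad B=-\tfrac12\mathrm{diag}(r_x)-\tfrac L4I,\qquad\hat G=\sqrt{L/2}\;I',\qquad\hat B=-\tfrac L4I' .$$
On diagonal matrices, the new drift terms cancel the $G$ and $\hat G$ terms in (2.2). So $K$ is as before, with $K_\circ=1$. Also $\Lambda_0=(\sqrt5-1)/2$ and $\Lambda_x=1$ for $x\ne0$. The same cancellation leaves $\mathcal A_\Theta\mathbf e$ unchanged. Steps 1 and 3 of the proof of Theorem 3.1 thus apply. Both models lie in $\mathcal M(3,L)$, and part (ii) of that theorem holds with $\Pi=(1+1/\mu)^{-k}\ge e^{-\ell'}$.

It remains to bound the total variation distance $\mathrm{TV}$ between the two laws of one call. Fix a query satisfying (3.4), and let $t=nh$. The laws agree if $n=1$, so assume $n\ge2$.

*Step 2: reduction to a fractional moment.* Let $w=(w_l)$ and $w^0=(w^0_l)$ be the normalized increments of the multiplicative and additive common noises. Put
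$$\bar h=hL/2\le\tfrac12,\qquad\chi_l=1-\bar h/2+\sqrt{\bar h}\,w_l,\qquad\psi_l=(|\chi_l|+2h\mu)^2 .$$
In this subsection, let $S_l=\mathbb E_0[\frac1N\sum_jY_l^jY_l^{j\top}]$ and $\bar Z_l=\mathbb E_0[Z_l]$, and let $\tilde S_l$ be the conditional covariance of $Z_l$. The computation of Appendix A.2 gives
$$S_{l+1}=U_lS_lU_l^\top+(1-s)h\Gamma_l,\qquad\tilde S_{l+1}=\hat U_l\tilde S_l\hat U_l^\top+sh\Gamma_l,\qquad\bar Z_{l+1}=\hat U_l\bar Z_l+\sqrt h\,w_l^0 ,$$
where $\bar Z_0=0$, $\Gamma_l=\Gamma(S_l,0)+\frac h2e_0e_0^\top$, and
$$U_l=\chi_lI+h\big(e_0\theta-\tfrac12\mathrm{diag}(r_x)\big),\qquad\hat U_l=\chi_lI'+e_\circ e_\circ^\top+he_0\zeta .$$
We have $\|U_l\|^2\le\psi_l$. The matrix $\hat U_l$ preserves the subspace $\{x_\circ=0\}$, and its restriction there satisfies the same bound.

The output of the call is $\Phi^\sigma+\Xi$, where
$$\Phi^\sigma=h\sum_{l<n}e^{-lh}\,\mathbf Q_\Theta:(S^\sigma_l,\tilde S^\sigma_l),\qquad\Xi=h\sum_{l<n}e^{-lh}\,\bar Z_l^\top(I+\zeta^\top\zeta)\bar Z_l .$$
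The term $\Phi^\sigma$ depends only on $w$. Given $w$, the term $\Xi$ is a nonnegative quadratic form in the standard Gaussian vector $w^0$, and this form is the same in both models.

Let $\lambda_1$ be its largest eigenvalue. The $\circ$-coordinate of $\bar Z_l$ is $\sqrt h\sum_{i<l}w^0_{i,\circ}$. Put $n'=\min(n,\lceil1/h\rceil)\ge2$, so that $\min(t,1)\le n'h\le2$. Test the form on the unit vector with $w^0_{i,\circ}=1/\sqrt{n'}$ for $i<n'$. This gives
$$\lambda_1\ge e^{-2}\frac{h^2}{n'}\sum_{l<n'}l^2\ge c\min(t,1)^2 .$$
Given $w$, we may write $\Xi$ as $\lambda_1\xi^2$ plus an independent variable, with $\xi$ standard Gaussian. The density of $\lambda_1\xi^2$ decreases on $(0,\infty)$. A shift by $x$ therefore changes its law by $\mathbb P(\lambda_1\xi^2\le|x|)\le\sqrt{|x|/\lambda_1}$ in total variation. Averaging over $w$, we obtain
$$\mathrm{TV}\le\frac{C\,\mathbb E\big[|\Phi^+-\Phi^-|^{1/2}\big]}{\min(t,1)}.\tag{B.1}$$

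*Step 3: a pathwise bound.* For $1\le i\le k$, let $u_{i,l}=S_l^+(i,+)-S_l^+(i,-)$. With $f_{0,l}=S_l^+(0)$ and $f_{i,l}=\mu u_{i,l}$, we have
$$u_{i,l+1}=(\chi_l-h\mu/2)^2u_{i,l}+(1-s)hf_{i-1,l},\qquad u_{i,0}=0 .$$
In particular $u_{i,l}\ge0$. Fix $z\ge1$ and define
$$x_l=\mathrm{tr}\,S_l^+,\qquad y_l=\sum_{i=1}^kz^iu_{i,l},\qquad\Delta_l=\|S^+_l-S^-_l\|_1+\|\tilde S^+_l-\tilde S^-_l\|_1 .$$
The total weight leaving any coordinate is at most $\mu$. No link enters $\circ$, so $\tilde S_l^+-\tilde S_l^-$ has its range in $\{x_\circ=0\}$. Using also (3.3), we get
$$
\begin{aligned}
x_{l+1}&\le(\psi_l+h\mu)x_l+h^2,\\
y_{l+1}&\le(\psi_l+hz\mu)y_l+hzx_l,\\
\Delta_{l+1}&\le(\psi_l+h\mu)\Delta_l+2h\mu z^{-k}y_l .
\end{aligned}
$$
Hence $V_l=x_l+y_l+z^k\Delta_l$ satisfies
$$V_{l+1}\le\varrho_lV_l+h^2,\qquad V_0\le d,\qquad\varrho_l=\psi_l+3z\mu h .\tag{B.2}$$
The $\varrho_l$ are i.i.d., and $V_l$ depends only on $w_0,\dots,w_{l-1}$. Since $\|\mathbf Q_\Theta\|\le1+\mu^2\le L^2$,
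$$|\Phi^+-\Phi^-|\le L^2z^{-k}\mathcal V,\qquad\mathcal V=h\sum_{l<n}e^{-lh}V_l .\tag{B.3}$$
From $\mathbb E\chi_l^2=1+\bar h^2/4$ we get $\mathbb E\varrho_l\le1+CzLh$. By (B.2),
$$\mathbb E\mathcal V\le2dt\,e^{CzLt}.\tag{B.4}$$

*Step 4: a bound that is uniform in the horizon.* Take $z=2$. We first show that $\mathbb E\sqrt{\varrho_l}\le1$.

Since $1-\bar h/2\ge\frac34$ and $(y-\frac34)_+\le y^2/3$, the negative part of $\chi_l$ is at most $\bar h\,(w_l)_-^2/3$. Therefore $\mathbb E|\chi_l|\le1-\bar h/6$. Chebyshev's inequality gives $\mathbb P(|\chi_l|<\frac14)\le4\bar h$. Moreover,
$$\sqrt{\varrho_l}\le2h\mu+\sqrt{\chi_l^2+6h\mu}\le|\chi_l|+14h\mu+\sqrt{6h\mu}\;1_{|\chi_l|<1/4}.$$
As $h\mu=2\cdot10^{-4}\,\bar h\le10^{-4}$, we conclude that
$$\mathbb E\sqrt{\varrho_l}\le1-\bar h\Big(\tfrac16-28\cdot10^{-4}-4\sqrt{6\cdot10^{-4}}\Big)\le1 .$$

Cut time into blocks of $m_0=\lceil1/(hL)\rceil$ steps, each of duration between $1/L$ and $2/L$. By (B.2), $V_{(j+1)m_0}$ is at most $V_{jm_0}$ times the product of the $\varrho_l$ over block $j$, plus a nonnegative term of mean at most $C$. Taking square roots gives $\mathbb E\sqrt{V_{jm_0}}\le\sqrt d+Cj$.

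Given the past, the sum of $hV_l$ over block $j$ has mean at most $C(V_{jm_0}+1)$. Subadditivity of the square root and Jensen's inequality now give
$$\mathbb E\sqrt{\mathcal V}\le C\sum_{j\ge0}e^{-j/(2L)}(\sqrt d+j)\le CL^2\sqrt d .\tag{B.5}$$

*Step 5: conclusion.* Combine (B.1) and (B.3), first with (B.5), and then with (B.4) for $z=k/(Lt)$. For an absolute constant $C_1\ge1$ we obtain
$$\mathrm{TV}\le\frac{CL^3\sqrt d\;2^{-k/2}}{\min(t,1)},\qquad\text{and}\qquad\mathrm{TV}\le\frac{CL\sqrt{dt}}{\min(t,1)}\Big(\frac{C_1Lt}k\Big)^{k/2}\ \text{ if }Lt\le k .$$
Use the second bound when $C_1Lt/k\le\frac12$, and the first otherwise. Since $L,d\le Ck$ and $t\le T$, both cases give
$$\mathrm{TV}\le Ck^5\max(2,c\,\ell_\varepsilon/T)^{-(k-1)/2}.$$

Couple the two runs of the algorithm call by call. The distance between the laws of their outputs is at most the number of calls times this bound, and it must be at least $1/3$. For small $\varepsilon_0$ the integer $k$ is large, so the number of calls is at least $\max(2,c\,\ell_\varepsilon/T)^{k/4}$. Since $k\ge cL\ell_\varepsilon$, the theorem follows. ∎

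## Appendix C. Proofs of the results for the model-free algorithm

In C.1 to C.3, the constants $C$ do not depend on $C_0$, except in the final count of steps, gains and calls. We may therefore choose $C_0$ large in terms of them.

### C.1 Proof of Proposition 4.1

By Proposition 2.1, $\mathbf P_\Theta-\mathbf P_{\Theta^*}\succeq0$ and $(\mathbf P_\Theta-\mathbf P_{\Theta^*}):\mathbf M\le b$. Hence $b^{-1}I\preceq\mathbf P_\Theta\preceq(b+b^2)I$.

Next, $\beta\mathbf\Sigma_\Theta-\mathbf A_\Theta\mathbf\Sigma_\Theta-\mathbf\Sigma_\Theta\mathbf A_\Theta^\top\succeq\mathbf M$. Testing this on an eigenvector for the least eigenvalue of $\mathbf\Sigma_\Theta$ gives
$$\mathbf\Sigma_\Theta\succeq\frac{I}{b(\beta+2\|\mathbf A_\Theta\|)} .$$
Let $x=\|\Theta-\Theta^*\|_F$. Since $\|\Theta^*\|\le b^3$, identity (2.3) yields $b\ge cx^2/(L+x)$, so $x\le C\sqrt L$. It follows that $\|\Theta\|\le C\sqrt L$ and $\mathbf\Sigma_\Theta\succeq(c/L)I$.

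Finally, (A.1) shows that $\nabla J(\Theta)=2\mathbf E_\Theta\mathbf\Sigma_\Theta$. Take $\Theta'=\Theta^*$ in (A.1) and complete the square:
$$J(\Theta)-J(\Theta^*)\le\mathbf\Sigma_{\Theta^*}:\mathbf E_\Theta^\top R^{-1}\mathbf E_\Theta\le Cd\,\|\mathbf E_\Theta\|_F^2\le CdL^2\|\nabla J(\Theta)\|_F^2 .$$
Here we used $\mathrm{tr}\,\mathbf\Sigma_{\Theta^*}\le bJ(\Theta^*)\le Cd$. ∎

### C.2 Error analysis of the estimator

We first make (2.4) homogeneous. Consider vectors $\mathbf x=(\mathbf S,x)$, where $\mathbf S$ is a pair of complex symmetric matrices and $x\in\mathbb C$, with norm $\|\mathbf S\|_1+|x|$. Write $\Gamma'=\Gamma(\mathbf S)+\frac xd\gamma\gamma^\top$ and $O=\frac\lambda2DR^{-1}D^\top$, and define
$$\mathcal L_{\Theta,s}\mathbf x=\Big(\mathcal A_\Theta\mathbf S+\tfrac xd(\gamma\gamma^\top,\gamma_0\gamma_0^\top)+s(-\Gamma',\Gamma'),\ 0\Big),$$
$$\mathcal H_{\Theta,s}\mathbf x=\Big(\mathbf A_\Theta\mathbf S\mathbf A_\Theta^\top+\tfrac xd\big((1-s)O,sO\big),\ 0\Big).$$
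Let $\mathbf x_s=(\mathbf S_0,d)$, with $\mathbf S_0$ as in Proposition 2.2, and let $q_\Theta(\mathbf x)=\mathbf Q_\Theta:\mathbf S$. Then, with $s=1/N$,
$$\mathbb E[\mathrm{Run}_l(N,h)]=q_\Theta\big((I+h\mathcal L_{\Theta,s}+h^2\mathcal H_{\Theta,s})^l\mathbf x_s\big).\tag{C.1}$$
All these objects are polynomial in $(\Theta,s)$, and we extend them to complex arguments.

Fix $\Theta\in\mathcal R$ and a real direction $U$ with $\|U\|_F=1$. For $z\in\mathbb C$, write $\mathcal L_{z,s}$ and $q_z$ for the objects attached to $\Theta+zU$.

**Lemma C.1.** *There are $c_0,r_0\in(0,1]$, depending only on $b$, such that the following holds for $C_0$ large. For all complex $|z|\le r_0$ and $|s|\le1$, and all $t\ge0$,*
$$\|\mathbf x_s\|\le Cd,\qquad\|q_z\|+\|\mathcal L_{z,s}\|\le CL,\qquad\|e^{t(\mathcal L_{z,s}-\beta)}\|\le Ce^{-c_0t(2-C_0L|s|)} .$$

*Proof.* Every $\mathbf x$ is a combination, with coefficients $\pm1$ and $\pm\mathrm i$, of four elements of the cone $\{\mathbf S\succeq0,\ x\ge0\}$ whose norms sum to at most $2\|\mathbf x\|$. On this cone the norm equals $\mathrm{tr}\,\mathbf S+x$. The positive maps built from $F_i,\hat F_i,G_i,\hat G_i$ therefore have norm at most $2L$. Also $\mathrm{tr}(\gamma\gamma^\top)$ and $\mathrm{tr}(\gamma_0\gamma_0^\top)$ are at most $b^2d$. With Proposition 4.1, this gives the first two bounds, and
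$$\|\mathcal L_{z,s}-\mathcal L_{0,0}\|\le C(|z|+L|s|).$$

The semigroup $e^{t\mathcal L_{0,0}}$ preserves the cone. For $C'$ large in terms of $b$, the function $v(\mathbf x)=\mathbf P_\Theta:\mathbf S+C'x$ is comparable to the norm on the cone, and satisfies there
$$v\big((\mathcal L_{0,0}-\beta)\mathbf x\big)=-\mathbf Q_\Theta:\mathbf S+\tfrac xd\,\mathbf P_\Theta:(\gamma\gamma^\top,\gamma_0\gamma_0^\top)-\beta C'x\le-3c_0\,v(\mathbf x).$$
Hence $\|e^{t(\mathcal L_{0,0}-\beta)}\|\le Ce^{-3c_0t}$. Duhamel's formula and Grönwall's lemma give
$$\|e^{t(\mathcal L_{z,s}-\beta)}\|\le C\exp\big(t(-3c_0+C|z|+CL|s|)\big).$$
It remains to take $r_0\le c_0/C$ and $C_0\ge C/c_0$. ∎

It follows that
$$\varphi(z)=\int_0^\infty e^{-\beta t}q_z(e^{t\mathcal L_{z,0}}\mathbf x_0)\,dt$$
is holomorphic and bounded by $CLd$ on $|z|<r_0$. For real $z$ it equals $J(\Theta+zU)$. Cauchy's estimates give
$$|\varphi'(z)|+|\varphi''(z)|\le CLd\qquad\text{for }|z|\le r_0/2 .\tag{C.2}$$

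**Lemma C.2 (Bias).** *Under (4.2), for real $|z|\le r_0/2$,*
$$\Big|\frac{\partial}{\partial z}\Big(\mathbb E\hat J(\Theta+zU)-J(\Theta+zU)\Big)\Big|\le CLd\,\eta .$$

*Proof. Step 1: time discretization.* Dropping the subscripts on $\mathcal L$ and $\mathcal H$, we get from (C.1) and the binomial formula
$$h^{-j}\sum_{l=0}^j(-1)^{j-l}\binom jl\mathbb E[\mathrm{Run}_l(N,h)]=q_z\big((\mathcal L+h\mathcal H)^j\mathbf x_s\big).$$
For $j<n$ this is a polynomial in $h$ of degree less than $n$. The weights $a_i$ therefore return its value at $h=0$ exactly. Thus
$$\mathbb E\hat J(\Theta+zU)=\sum_{N\in\mathcal N}\omega_Nf(z,1/N),\qquad f(z,s)=\sum_{j<n}\vartheta_j\,q_z(\mathcal L_{z,s}^j\mathbf x_s).$$

*Step 2: horizon truncation.* For $y\ge0$ we have $\sum_{j\ge n}y^j/j!\le e^{ey-n}$. With $y=CLT_0$ this is at most $\eta$, provided $C_0$ is large. Hence, for $|z|\le r_0$ and $|s|\le1$,
$$\Big|f(z,s)-\int_0^{T_0}e^{-\beta t}q_z(e^{t\mathcal L_{z,s}}\mathbf x_s)\,dt\Big|\le CLd\,\eta .$$
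Since $e^{-c_0T_0}=\eta$, Lemma C.1 then gives
$$|f(z,0)-\varphi(z)|\le CLd\,\eta,\qquad\max_{|s|=1/p}|f(z,s)|\le CLd\,\eta^{1-\max(1,\,C_0L/p)} .$$

*Step 3: particle discretization.* The function $f$ is a polynomial, and all nodes $1/N$ lie inside the circle $|s|=1/p$. By the residue theorem,
$$f(z,0)-\sum_{N\in\mathcal N}\omega_Nf(z,1/N)=\frac1{2\pi\mathrm i}\oint_{|s|=1/p}\frac{f(z,s)}{s\prod_{N\in\mathcal N}(1-Ns)}\,ds .$$
On the circle, $|1-Ns|\ge N/p-1$. By (4.2) and Step 2, the right-hand side has modulus at most $CLd\,\eta$. So $\sum_N\omega_Nf(z,1/N)-\varphi(z)$ is holomorphic and bounded by $CLd\,\eta$ on $|z|<r_0$. Cauchy's estimate concludes the proof. ∎

**Lemma C.3 (Variance).** *For each of the three simulators and real $|z|\le r_0$, we have $\mathbb E[\hat J(\Theta+zU)^2]\le\Omega^2e^{Cn}$.*

*Proof.* Let $|X_l|_N^2=\frac1N\sum_j|X_l^j|^2=\frac1N\sum_j|Y^j_l|^2+|Z_l|^2$. Given the states at step $l$, the states at step $l+1$ are jointly Gaussian. Since $h\le1/L$, the conditional mean of $|X_{l+1}|_N^2$ is at most $C(|X_l|^2_N+d)$.

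Any Gaussian vector $\xi$, centred or not, satisfies $\mathbb E|\xi|^4\le3(\mathbb E|\xi|^2)^2$. Together with $\mathbb E|X_0|_N^4\le bd^2$, this gives $\mathbb E|X_l|_N^4\le C^{l+1}d^2$, uniformly in $N$. Because $L,d\le e^n$, every raw output used in (4.1) has second moment at most $e^{Cn}$. By Jensen's inequality, so do the outputs of the other two simulators.

It remains to bound the coefficients in (4.1). We have $h_i^{-1}\le2L$ and $e^{\beta lh_i}\le e^{bn}$. Moreover,
$$\sum_i|a_i|\le\frac{(2n)!}{n!\,n}\sum_{i=1}^n\frac1{(i-1)!\,(n-i)!}\le8^n,\qquad\sum_j\vartheta_j(2/h_i)^j\le e^{4LT_0}\le e^{Cn}.$$
The absolute values of the coefficients of the outputs thus sum to at most $\Omega e^{Cn}$. Minkowski's inequality gives the claim. ∎

### C.3 Proof of Theorem 4.1

*Step 1: statistical error.* A median of means estimates a mean within $\eta^2$, with failure probability $\delta'$, from $C(1+\mathrm{Var}/\eta^4)\log(2/\delta')$ samples. This follows from Chebyshev's inequality within each group and Hoeffding's inequality across groups. Lemma C.3 bounds the variance as long as the current iterate lies in $\mathcal R$. By a union bound, with probability at least $1-\delta$ all estimates made at iterates in $\mathcal R$ are accurate. We work on this event.

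The quantities $n$, $md$ and $k_{\max}$ are at most $\eta^{-C}$, and $e^n\le\eta^{-CL}$. This gives the stated number of calls. The bounds on the queries hold by construction.

*Step 2: gradient error.* Let $\Theta_{[k]}\in\mathcal R$. For $C_0$ large we have $\eta\le r_0/2$. In each coordinate, $g$ differs from $\nabla J(\Theta_{[k]})$ by three terms:

- the sampling error, which is at most $\eta$;
- the bias, which is at most $CLd\,\eta$ by Lemma C.2;
- the finite difference error, which is at most $CLd\,\eta$ by (C.2).

There are at most $2d^2$ coordinates, so $\|g-\nabla J(\Theta_{[k]})\|_F\le CLd^2\eta$. Let $\kappa=CdL^2\ge1$ be the gradient domination constant of Proposition 4.1. By the choice of $\eta$, for $C_0$ large,
$$\|g-\nabla J(\Theta_{[k]})\|_F^2\le\frac\varepsilon{2\kappa}.$$

*Step 3: descent.* By (C.2), $\|g\|_F\le CLd$. For $C_0$ large, $\rho\|g\|_F\le r_0/2$ and the bound in (C.2) is at most $1/\rho$. Taylor's formula in the direction of $g$ gives
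$$J(\Theta_{[k+1]})-J(\Theta_{[k]})\le-\rho\,\nabla J:g+\frac\rho2\|g\|_F^2=-\frac\rho2\|\nabla J\|_F^2+\frac\rho2\|g-\nabla J\|_F^2 ,$$
where $\nabla J$ is evaluated at $\Theta_{[k]}$. Hence $\mathcal E_k=J(\Theta_{[k]})-J(\Theta^*)$ satisfies
$$\mathcal E_{k+1}\le\Big(1-\frac\rho{2\kappa}\Big)\mathcal E_k+\frac\rho{2\kappa}\cdot\frac\varepsilon2 .$$
By induction the iterates remain in $\mathcal R$, the algorithm does not stop early, and $\mathcal E_k\le be^{-k\rho/(2\kappa)}+\varepsilon/2$. For $C_0$ large we have $2\kappa/\rho\le C_0^2L^3d^2$, so $\mathcal E_{k_{\max}}\le\varepsilon$. ∎

### C.4 Proof of Corollary 4.1

Since $\mathcal M(3,L)\subset\mathcal M(b,L)$, the lower bounds follow from Corollary 3.1 and Theorem 3.2.

For the upper bounds, let $y=\log(1/\eta)$, so that $\ell_\varepsilon/2\le y\le C\ell_\varepsilon$. Take $\delta=1/3$ and $\mathcal N=\{p+1,\dots,p+k\}$, with integers $p,k\ge1$. Then
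$$\prod_{N\in\mathcal N}\Big(\frac Np-1\Big)=\frac{k!}{p^k}\ge\Big(\frac k{ep}\Big)^k,\qquad\Omega\le\sum_{i=1}^k\frac{(p+k)^{k-1}}{(i-1)!\,(k-i)!}\le e^{2(p+k)} .$$
Condition (4.2) thus holds as soon as
$$k\log\frac k{ep}\ge y\max(1,C_0L/p).\tag{C.3}$$
Let $C'$ be large in terms of $C_0$. We distinguish two cases.

- If $y\le L$, take $p=\lceil\sqrt{Ly}\rceil$ and $k=\lceil C'p\rceil$. The right-hand side of (C.3) is at most $C_0p$, so (C.3) holds.
- If $y>L$, take $p=\lceil C_0L\rceil$ and $k=\lceil C'y/\log(e+y/L)\rceil$. Then $k/(ep)\ge\sqrt{e+y/L}$, and the right-hand side of (C.3) equals $y$. So (C.3) holds again.

In both cases $p+k\le C\Psi_L(\ell_\varepsilon)\le CL\ell_\varepsilon$. Theorem 4.1 then gives at most $C\Psi_L(\ell_\varepsilon)$ agents, $CL\ell_\varepsilon$ steps per rollout and $\varepsilon^{-CL}$ calls. Its queries satisfy (3.4) once $C\sqrt L\le10^{-4}L$.

Finally, let $b$ and $L$ be fixed and $\bar d=\varepsilon^{-o(1)}$. Then $y=(\frac12+o(1))\ell_\varepsilon$, uniformly in $d\le\bar d$. With $p=\lceil C_0L\rceil$, the least $k$ satisfying (C.3) is $(1+o(1))\,y/\log y$. The largest population is therefore $(\frac12+o(1))\,\ell_\varepsilon/\log\ell_\varepsilon$, which matches Corollary 3.1(iii). ∎

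## References

[1] A. Aggarwal and J. Alman. Optimal-degree polynomial approximations for exponentials and Gaussian kernel density estimation. *Computational Complexity Conference*, 2022.

[2] R. Carmona and M. Laurière. Mean field reinforcement learning: theory and algorithms for mean field control. arXiv:2607.01525, 2026.

[3] R. Carmona, M. Laurière and Z. Tan. Linear-quadratic mean-field reinforcement learning: convergence of policy gradient methods. arXiv:1910.04295, 2019.

[4] J.-F. Chassagneux, L. Szpruch and A. Tse. Weak quantitative propagation of chaos via differential calculus on the space of measures. *Annals of Applied Probability*, 32, 2022.

[5] M. Fazel, R. Ge, S. Kakade and M. Mesbahi. Global convergence of policy gradient methods for the linear quadratic regulator. *International Conference on Machine Learning*, 2018.

[6] N. Frikha, H. Pham and X. Song. Full error analysis of policy gradient learning algorithms for exploratory linear quadratic mean-field control problem in continuous time with common noise. arXiv:2408.02489, 2024.

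[7] B. Gravell, P. Mohajerin Esfahani and T. Summers. Learning robust controllers for linear quadratic systems with multiplicative noise via policy gradient. arXiv:1905.13547, 2019.

[8] V. Lemaire and G. Pagès. Multilevel Richardson–Romberg extrapolation. *Bernoulli*, 23, 2017.

[9] N. Li, X. Li and Z. Q. Xu. Policy iteration reinforcement learning method for continuous-time linear-quadratic mean-field control problems. arXiv:2305.00424, 2023.

[10] E. Mossel and Y. Peres. New coins from old: computing with unknown bias. *Combinatorica*, 25, 2005.

[11] A. Nemirovsky and D. Yudin. *Problem Complexity and Method Efficiency in Optimization*. Wiley, 1983.

[12] D. Talay and L. Tubaro. Expansion of the global error for numerical schemes solving stochastic differential equations. *Stochastic Analysis and Applications*, 8, 1990.

[13] W. Wang, J. Han, Z. Yang and Z. Wang. Global convergence of policy gradient for linear-quadratic mean-field control/game in continuous time. arXiv:2008.06845, 2020.

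[14] Global convergence of policy gradient for entropy regularized linear-quadratic control with multiplicative noise. arXiv:2510.02896, 2025.
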